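# Quantile-Only Regression under Shape Restrictions: Sharp Disclosure Thresholds and Optimal Design

Claude

*Autonomous unpublished manuscript*

## Abstract

Published tables often give a few quantiles for each group and no mean. We determine how many quantiles are needed, and where, to reproduce the regression that the microdata would give. The answer depends on the order $r$ to which the group quantile functions are matrix monotone. Order one is no restriction, and order two contains all log-concave distributions. We prove that infinite order contains every Pearson distribution with a bounded density and a finite mean. With $N$ observations and $p>2$ bounded moments, $K\gg N^{1/(4r-2)}$ quantiles per group are necessary and sufficient at order $r$. At infinite order the sharp threshold is
$$K=\frac{p}{p-1}\,\frac{(\log N)^2}{8\pi^2}.$$
One explicit weighted average of quantiles attains all of these thresholds. Under fixed disclosure at infinite order with known support, we find the sharp identified set, the unique minimax design for every $K$, and a finite-sample confidence region that needs no density estimate.

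## 1 Introduction

A statistical agency or a clinical study will often summarize each group by its size and a short list of percentiles. An analyst who wants to regress group means on group characteristics must recover the means from that list. The provider, for its part, must decide how long the list should be and which percentiles it should contain.

Iwasawa and Nakanishi (2026) formulate this problem as quantile-only regression. They show that $K\gg N^{1/4}$ evenly spaced quantiles suffice for conventional inference if the outcome has compact support and a smooth density bounded away from zero. These conditions exclude the normal distribution. With a fixed list they obtain sharp bounds, which can be very wide. In their education application, five percentiles give a point estimate of 28.7 against a benchmark of 28.4, while the interval that allows for non-identification is $[-37.7,\,75.1]$. They leave shape restrictions and optimal disclosure for further work.

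We take up three questions. Is there a nonparametric shape restriction, free of tuning constants, that the usual distributions satisfy and that makes a short table informative? How many quantiles are then necessary? Where should they be placed?

First, such a restriction exists, and it comes from matrix analysis. A quantile function is by definition monotone on numbers. Requiring it to be monotone on $r\times r$ matrices defines nested convex classes $\mathcal L_1\supset\mathcal L_2\supset\cdots\supset\mathcal L_\infty$. The second contains every log-concave distribution. The last is still infinite dimensional, and Theorem 1 shows that it contains the normal distribution and, for the usual parameter values, the gamma, beta, Student, $F$ and Weibull families.

Second, the required amount of disclosure can be determined at every order. With $\gamma=1-1/p$, Theorems 2 and 3 give the following.

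| Restriction | Contains | Minimax width of the identified interval | Quantiles needed to match the microdata |
|---|---|---|---|
| $\mathcal L_1$ | all distributions | $K^{-1}$ | $K\gg N^{1/2}$ |
| $\mathcal L_2$ | log-concave distributions | $K^{-3}$ | $K\gg N^{1/6}$ |
| $\mathcal L_r$ | $\mathcal L_{r+1}$ | $K^{-(2r-1)}$ | $K\gg N^{1/(4r-2)}$ |
| $\mathcal L_\infty$ | the families above | $e^{-(\pi+o(1))\sqrt{2\gamma K}}$ | $(\log N)^2/(8\pi^2\gamma)$ |

The lower bounds apply to every design and every estimator. The rule that attains them does not use $r$, so it remains rate optimal at whichever finite order actually holds.

Third, placement changes the order of the requirement. Even for bounded outcomes in $\mathcal L_\infty$, an evenly spaced grid needs at least $N^{1/4-o(1)}$ quantiles before the worst-case identification width falls to $N^{-1/2}$. For bounded outcomes in this class we also find the exact minimax placement for every $K$.

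A related literature estimates a mean from a few reported quantiles, usually by working within parametric families (Wan et al., 2014; McGrath et al., 2020). Pearson and Tukey (1965) observed that a single three-percentile formula is accurate across much of the Pearson system. Keefer and Bodily (1983) and Hammond and Bickel (2013) confirm this numerically. Theorem 1 gives a structural reason why such formulas exist.

The paper also draws on numerical integration. Kiefer (1957) showed that even spacing is minimax for bounded monotone integrands. Our rule is a midpoint rule after a change of variable, as in Sag and Szekeres (1964) and Iri, Moriguti and Takasawa (1987). Root-exponential rates, triangular node densities and lower bounds from Blaschke products come from the theory of quadrature for analytic functions (Newman, 1979; Andersson and Bojanov, 1984). The closest analytic results concern rational approximation of Markov and operator monotone functions (Braess, 1986; Pekarskii, 1995; Faust and Fawzi, 2023). For bounded outcomes in $\mathcal L_\infty$, the upper bound on the width also follows from those results once the duality in Theorem 4 is in place. To our knowledge, the use of matrix monotonicity to restrict quantile functions, Theorem 1, and the statistical thresholds are new.

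Section 2 gives the model and the estimator. Sections 3 and 4 treat increasing and fixed disclosure, and Section 5 concludes. Proofs are in Supplemental Materials A and B.

## 2 Model and Estimation

Group $g=1,\dots,G$ has a nonrandom covariate vector $X_g$ and $n_g$ outcomes with quantile function $Q_g$. Put $N=\sum_g n_g$. Write $\mu(Q)=\int_0^1Q$, and let $\|\cdot\|_s$ be the norm of $L^s(0,1)$. The group means satisfy
$$m_g=\mu(Q_g)=X_g'\beta_0. \tag{1}$$

The sample quantile $\widehat Q_g(\tau)$ is the order statistic of rank $\lceil n_g\tau\rceil$. A *design* is a nonrandom set of levels $\mathcal T=\{\tau_1,\dots,\tau_K\}\subset(0,1)$. The analyst sees $n_g$, $X_g$ and $\widehat Q_g(\tau_k)$ for $k\le K$. Given weights $w_k$, the estimator is
$$\hat m_g=\sum_{k}w_k\widehat Q_g(\tau_k),\qquad 
\hat\beta=A_N^{-1}\sum_g n_gX_g\hat m_g,\qquad A_N=\sum_g n_gX_gX_g'.$$
The benchmark $\hat\beta^{\rm micro}$ uses the sample means $\bar Y_g$ in place of $\hat m_g$.

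Our design is defined on the logit scale. Let $\Lambda(x)=1/(1+e^{-x})$ and $\Pi(x)=\frac12+\frac1\pi\arctan(x/4)$. Fix a moment order $p\in(2,\infty]$ and a share $\varepsilon\in(0,1)$, and put $\gamma=1-1/p$. Define
$$L=\pi\sqrt{2\gamma(1-\varepsilon)K},\qquad T(x)=\frac{(L-\gamma|x|)_+}{2\pi^2},\qquad 
H(x)=\varepsilon K\,\Pi(x)+\int\Pi(x-t)T(t)\,dt .$$
Since $\int T=(1-\varepsilon)K$, the function $H$ increases from $0$ to $K$. The levels and weights are given by
$$H(x_k)=k-\tfrac12,\qquad \tau_k=\Lambda(x_k),\qquad w_k\propto\frac{\tau_k(1-\tau_k)}{H'(x_k)},\qquad \sum_kw_k=1. \tag{2}$$
The triangular component gives the sharp constant at infinite order. The share $\varepsilon$ secures the optimal rate at every finite order.

## 3 Asymptotic Theory: Increasing Quantile Disclosure

### 3.1 Assumptions

A function $\varphi$ on an open interval $J$ acts on a Hermitian matrix through its eigenvalues. It is *matrix monotone of order $r$* if $A\preceq B$ implies $\varphi(A)\preceq\varphi(B)$ for all Hermitian $r\times r$ matrices with spectra in $J$. It is *operator monotone* if this holds for every $r$. These properties are preserved by composition, positive combinations and pointwise limits.

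Let $\mathcal L_r$ be the set of quantile functions that are matrix monotone of order $r$ on $(0,1)$, and let $\mathcal L_\infty=\bigcap_r\mathcal L_r$. We use three classical facts (Löwner, 1934; Dobsch, 1937; Donoghue, 1974; Heinävaara, 2018).

**(L1)** A function $Q\in C^{2r-1}$ belongs to $\mathcal L_r$ if and only if the matrix $\big(Q^{(i+j-1)}(u)/(i+j-1)!\big)_{i,j\le r}$ is positive semidefinite for every $u$. In particular, $Q^{(2r-1)}\ge0$.

**(L2)** A nonconstant $Q$ belongs to $\mathcal L_2$ if and only if it is $C^1$, $Q'>0$, and $(Q')^{-1/2}$ is concave.

**(L3)** A function is operator monotone on $J$ if and only if it extends analytically to $J\cup(\mathbb C\setminus\mathbb R)$ with nonnegative imaginary part in the upper half-plane. On $(0,1)$ this is equivalent to
$$Q'(u)=\int_{[0,1]}\{(1-t)u+t(1-u)\}^{-2}\,\nu(dt) \tag{3}$$
for a finite positive measure $\nu$.

If $f$ is the density, the derivative of $(Q')^{-1/2}$ is $-(f^{-1/2})'\circ Q$. So (L2) says that $f^{-1/2}$ is convex. This class, studied by Koenker and Mizera (2010), contains all log-concave densities. In the same way, $f$ is log-concave exactly when $1/Q'$ is concave.

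Most quantile functions have no closed form, so (L3) is hard to check directly. The next theorem gives a criterion in terms of the density.

**Theorem 1 (Distributions of infinite order).**

*(i) If $f=e^{-V}$ is a density on an open interval and $V'$ is operator monotone there, then $Q\in\mathcal L_\infty$.*

*(ii) The class $\mathcal L_\infty$ is closed under affine maps of the outcome, truncation to an interval, and operator monotone transformations of the outcome.*

*(iii) Every Pearson distribution with a bounded density and a finite mean belongs to $\mathcal L_\infty$.*

The functions $\log y$ and $y^\alpha$, $0<\alpha\le1$, are operator monotone. Hence the logistic and Gumbel distributions, and Weibull distributions with shape at least one, are also covered.

**Assumption 1 (Sampling and design).** *Outcomes are independent, and identically distributed within groups. The number $G$ is fixed, the $n_g$ are nonrandom with $n_g/N\to\pi_g>0$, and $\sum_g\pi_gX_gX_g'$ is positive definite.*

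**Assumption 2 (Model $\mathcal M_{r,p}$).** *Equation (1) holds, and every group has $Q_g\in\mathcal L_r$ and $\|Q_g-m_g\|_p\le M$.*

Shapes may differ freely across groups, and the procedure does not use $M$. The restriction is substantive for $r\ge2$: it implies unimodality, and for $r=\infty$ it implies analyticity.

### 3.2 Reconstruction Error

Write $\mathcal E(Q)=\sum_kw_kQ(\tau_k)-\mu(Q)$.

**Lemma 1 (Reconstruction error).** *For rule (2) and all sufficiently large $K$:*

*(i) If $r<\infty$, $s\in(1,\infty]$ and $Q\in\mathcal L_r$, then*
$$|\mathcal E(Q)|\le C_{r,s,\varepsilon}\,K^{-(2r-1)}\,\|Q-\mu(Q)\|_s .$$

*(ii) If $Q\in\mathcal L_\infty$, then*
$$|\mathcal E(Q)|\le C_{p,\varepsilon}\,e^{-(1-\varepsilon)\pi\sqrt{2\gamma K}}\,\|Q-\mu(Q)\|_p .$$

No bound on a derivative or a density is assumed. The shape restriction and one moment supply all the regularity that is needed.

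### 3.3 Necessary and Sufficient Conditions for Matching the Microdata

Call a sequence $K_N$ *adequate* if there are designs with at most $K_N$ levels per group, and estimators $\tilde\beta$ based on the disclosed summaries, such that
$$\sqrt N\,(\tilde\beta-\hat\beta^{\rm micro})\to0\quad\text{in probability, uniformly over the model.}$$
The designs may differ across groups, and the estimators need not be linear.

**Theorem 2 (Disclosure thresholds).** *Under Assumption 1, the following hold for $\mathcal M_{r,p}$.*

*(i) For $r<\infty$, $K_N$ is adequate if and only if $K_N/N^{1/(4r-2)}\to\infty$. For the submodel of log-concave distributions, $K_N$ is adequate if and only if $K_N/N^{1/6}\to\infty$.*

*(ii) For $r=\infty$, put $c_p=1/(8\pi^2\gamma)$. Then $K_N$ is adequate if $\liminf K_N/(\log N)^2>c_p$, and it is not adequate if $\liminf K_N/(\log N)^2<c_p$.*

*(iii) Rule (2) attains the positive statements, with any $\varepsilon$ in (i) and any sufficiently small $\varepsilon$ in (ii).*

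*(iv) If $K_N=o(N^{1/(4r-2)})$ in (i), or $\limsup K_N/(\log N)^2<c_p$ in (ii), then no coefficient has a uniformly $\sqrt N$-consistent estimator under any design.*

The necessity statements require more than non-identification from population quantiles. A sample quantile evaluates $Q_g$ at a random level, so its law carries information about $Q_g$ away from the design. The proof constructs alternatives that cannot be distinguished from the sample quantiles themselves.

**Remark 1.** Rule (2) contains extreme levels, but sample extremes need not be published. Fix $b\in(1/(2\gamma),1)$ and move each level to the nearest point of $[N^{-b},1-N^{-b}]$. Apply Lemma 1(i) with $r=1$ to the two clipped tails of $\widehat Q_g$, and use Hölder's inequality. The change in $\hat m_g$ is $O_p(N^{-b(1/s-1/p)})$, which is $o_p(N^{-1/2})$ for $s$ near one.

### 3.4 Variance Estimation and Feasible Inference

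The same weights estimate the variances. Define
$$\hat\sigma_g^2=\sum_kw_k\{\widehat Q_g(\tau_k)-\hat m_g\}^2,\qquad 
\widehat V=A_N^{-1}\Big(\sum_gn_g\hat\sigma_g^2X_gX_g'\Big)A_N^{-1}.$$

**Proposition 1 (Feasible inference).** *In the cases of Theorem 2(iii), $\widehat V^{-1/2}(\hat\beta-\beta_0)\to\mathcal N(0,I)$ in distribution. The convergence is uniform over any part of the model on which the group variances are bounded away from zero.*

### 3.5 Many Groups

The sufficient orders in Theorem 2 do not depend on how the sample is divided among groups.

**Proposition 2 (Many groups).** *Let $r\ge2$, and let $G$ and the group sizes vary arbitrarily with $N$. Keep the sampling condition of Assumption 1. Suppose that the $X_g$ are bounded and that the eigenvalues of $A_N/N$ are bounded away from zero. Then $K_N$ is adequate for $\mathcal M_{r,p}$ if $r<\infty$ and $K_N/N^{1/(4r-2)}\to\infty$. It is also adequate if $r=\infty$ and $K_N\ge C_0(\log N)^2$, for an absolute constant $C_0$.*

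Here the levels and weights depend on the group size. We do not claim a sharp constant in this setting.

## 4 Fixed Quantile Disclosure: Partial Identification and Optimal Design

### 4.1 Identification Width

Let $W_{r,p}(\mathcal T)$ be the supremum of $|\mu(Q_1)-\mu(Q_2)|$ over pairs in $\mathcal L_r$ that agree on $\mathcal T$ and satisfy $\|Q_i-\mu(Q_i)\|_p\le1$. This is the worst-case width of the identified set for a group mean.

**Theorem 3 (Minimax identification width).** *As $K\to\infty$,*
$$\inf_{|\mathcal T|=K}W_{r,p}(\mathcal T)\asymp K^{-(2r-1)}\quad(r<\infty),\qquad 
\inf_{|\mathcal T|=K}W_{\infty,p}(\mathcal T)=e^{-(\pi+o(1))\sqrt{2\gamma K}}.$$
*The evenly spaced grid $\tau_k=k/(K+1)$ has $W_{\infty,p}(\mathcal T)\ge K^{-2\gamma-o(1)}$.*

### 4.2 Sharp Bounds and the Optimal Design

As in Iwasawa and Nakanishi (2026), suppose now that support bounds are known. To simplify notation, take them to be $[0,1]$. For $\lambda\in[0,\infty]$ define
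$$k_\lambda(u)=\frac{u}{u+\lambda(1-u)},\qquad 
\kappa(\lambda)=\mu(k_\lambda)=\frac{1-\lambda+\lambda\log\lambda}{(1-\lambda)^2},$$
with the values at $\lambda=0,1,\infty$ given by continuity.

**Theorem 4 (Sharp bounds and exact minimax design).** *Suppose that $Q_g\in\mathcal L_\infty$ and $0\le Q_g\le1$.*

*(i) The identified set for $m_g$ is an interval $[\underline m_g,\overline m_g]$. Its endpoints are the minimum and maximum of $\int\kappa\,d\nu$ over probability measures $\nu$ on $[0,\infty]$ satisfying*
$$\int k_\lambda(\tau_j)\,\nu(d\lambda)=Q_g(\tau_j),\qquad j=1,\dots,K.$$
*The sharp identified set for $\beta_0$ is $\mathcal B=\{\beta:\underline m_g\le X_g'\beta\le\overline m_g\text{ for all }g\}$.*

*(ii) The largest possible width of this interval is*
$$W(\mathcal T)=2\min_{w_0,\dots,w_K}\ \max_{\lambda\in[0,\infty]}\Big|\kappa(\lambda)-w_0-\sum_{j=1}^Kw_jk_\lambda(\tau_j)\Big|. \tag{4}$$

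*(iii) Let $R_K$ be the best uniform approximation to $\kappa$ on $[0,\infty]$ by a rational function of degree at most $K$. It has $K$ simple poles $-z_1,\dots,-z_K<0$. The unique design of size $K$ that minimizes $W$ is $\tau_j=z_j/(1+z_j)$, and its width is $2\max|\kappa-R_K|$.*

The bounds are therefore linear programs, and the optimal design solves a standard problem in Chebyshev approximation.

The following approximate evaluations of (4) indicate the magnitudes. They are numerical and are not used in any proof.

- Without a shape restriction, quartiles give width $0.25$. In $\mathcal L_\infty$, the weights $(w_0,\dots,w_3)=(0.0125,\,0.8,\,-0.625,\,0.8)$ bound the width by about $0.027$.
- The optimal three levels are near $0.07$, $0.5$ and $0.93$, with width about $0.006$.
- The Pearson–Tukey formula uses the nearby levels $0.05$, $0.5$ and $0.95$. Its largest error over the whole class is about $0.008$.

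### 4.3 Finite-Sample Inference

The confidence region of Iwasawa and Nakanishi (2026) requires a consistent estimate of the covariance of the sample quantiles. As they note, a fixed table does not generally provide one. The shape restriction removes this requirement.

Let $U_{g,(i)}$ be the order statistics of independent uniform samples of sizes $n_g$, and put $s_{gj}=\{n_g\tau_j(1-\tau_j)\}^{-1/2}$. Let $c_\alpha$ be the $1-\alpha$ quantile of
$$\max_{g,j}\ s_{gj}^{-1}\,\big|\operatorname{logit}U_{g,(\lceil n_g\tau_j\rceil)}-\operatorname{logit}\tau_j\big| ,$$
whose law is known. Define $\widehat{\mathcal C}$ in the same way as $\mathcal B$, with the equality constraints in Theorem 4(i) replaced by the linear inequalities
$$\Lambda\big(\operatorname{logit}\widehat Q_g(\tau_j)-c_\alpha s_{gj}\big)\le\int k_\lambda(\tau_j)\,\nu(d\lambda)\le\Lambda\big(\operatorname{logit}\widehat Q_g(\tau_j)+c_\alpha s_{gj}\big).$$

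**Proposition 3 (Coverage of the identified set).** *Under the sampling condition of Assumption 1 and the conditions of Theorem 4, with nonconstant $Q_g$, we have $P(\mathcal B\subseteq\widehat{\mathcal C})\ge1-\alpha$ at every sample size. For a fixed design and under Assumption 1, each group's interval has length at most $W(\mathcal T)+O(N^{-1/2})$.*

## 5 Conclusion

The number of quantiles that a regression needs is governed by the order of matrix monotonicity of the quantile functions. It is of order $N^{1/2}$ without restrictions, $N^{1/6}$ under log-concavity, and $(\log N)^2$ on a nonparametric class that contains the standard continuous families listed above. A provider does not have to choose among these restrictions, because one design serves all of them.

Two questions remain open. One is the lower-order terms in the logarithmic threshold, which will matter at realistic sample sizes. The other is the exact minimax design for fixed $K$ at finite orders $r\ge2$.

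## Supplemental Material A: Proofs

Throughout, $q=Q\circ\Lambda$, $\ell=\Lambda'$, and $\rho=2r-1$ when $r$ is finite. Constants $c,C>0$ do not depend on $K$, the sample size, or the particular $Q$. Lemmas B.1–B.4 are proved in Supplemental Material B.

### A-1 Proof of Theorem 1

**(i)** Put $y_0=Q(1/2)$ and $f_0=f(y_0)$. Since $Q'=1/f(Q)$ and $(f\circ Q)'=-V'(Q)$, the function $t\mapsto Q(1/2+t)$ is a fixed point of
$$(\mathcal A\varphi)(t)=y_0+\int_0^t\Big\{f_0-\int_0^vV'(\varphi(s))\,ds\Big\}^{-1}dv .$$
For small $\eta$, the map $\mathcal A$ is a contraction on the continuous functions from $(-\eta,\eta)$ into a fixed compact neighborhood of $y_0$, and the term in braces is at least $f_0/2$. The fixed point is thus the limit of the iterates of the constant function $y_0$.

We show that $\mathcal A$ preserves operator monotonicity. The operations used are of the kind studied by Brown and Uchiyama (2018). If $\varphi$ is operator monotone on $(-\eta,\eta)$, so is $P(t)=\int_0^1V'(\varphi(st))\,ds$. For $\operatorname{Im}t>0$ we have $\operatorname{Im}\{f_0/t-P(t)\}<0$. By (L3),
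$$R(t)=\frac{t}{f_0-tP(t)}=\frac1{f_0/t-P(t)}$$
is operator monotone on $(-\eta,\eta)$. Hence so is $(\mathcal A\varphi)(t)=y_0+\int_0^1R(st)\,ds/s$.

It follows that $Q$ is operator monotone near $1/2$. By (L3), this restriction extends to the upper half-plane with nonnegative imaginary part. The function $Q$ is real analytic on $(0,1)$, because $f$ is positive and real analytic. So $Q$ also extends to a union of discs centered on $(0,1)$, whose upper part is connected. The two extensions agree by the identity theorem, and (L3) gives $Q\in\mathcal L_\infty$.

**(ii)** Truncation replaces $Q(u)$ by $Q(a+(b-a)u)$, and an operator monotone transformation $\varphi$ replaces it by $\varphi\circ Q$. A change of sign replaces it by $-Q(1-u)$. Each operation preserves the matrix order.

**(iii)** For the normal, gamma and beta densities, $V'$ equals
$$y,\qquad 1-\frac{a-1}{y},\qquad -\frac{a-1}{y}+\frac{b-1}{1-y},$$
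respectively. These are operator monotone when $a,b\ge1$, which is the condition for a bounded density.

Up to affine maps, three Pearson types remain. Type V is $-1/Y$ with $Y$ gamma, and Type VI is $Y/(1-Y)$ with $Y$ beta. In both cases the hypotheses force the shape parameters to be at least one, so (ii) applies. Type IV, which includes Student's $t$, has density proportional to $(1+y^2)^{-a}e^{b\arctan y}$, with $a>1$ if the mean is finite. The density of $\arctan Y$ has $V'(t)=(2a-2)\tan t-b$. The tangent is operator monotone on $(-\pi/2,\pi/2)$, so (i) and (ii) apply. ∎

### A-2 Proof of Lemma 1

Let $v_k=\ell(x_k)/H'(x_k)$ be the unnormalized weights, and put $\mathcal E_0(Q)=\sum_kv_kQ(\tau_k)-\mu(Q)$. We bound $\mathcal E_0(Q)$ when $\|Q\|_s\le1$, with $s=p$ in part (ii). This suffices, since $\sum_kv_k=1+\mathcal E_0(1)\to1$ and $\mathcal E(Q)=\mathcal E_0(Q-\mu(Q))/\sum_kv_k$.

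Put $\psi=q\ell$, and define $\phi$ on $(0,K)$ by $\phi(H(x))=\psi(x)/H'(x)$. Then
$$\mathcal E_0(Q)=\sum_{k=1}^K\phi(k-\tfrac12)-\int_0^K\phi .$$
Let $P_b(x)=b/\{\pi(b^2+x^2)\}$, so that $H'=\varepsilon KP_4+P_4*T$.

**Step 1: finite order.** By Lemma B.1(a) and dominated convergence, we may assume that $q$ is smooth and satisfies (B.1). Since $|P_4^{(j)}|\le C_jP_4$, we have $|(1/H')^{(j)}|\le C_j/H'$. Also $1/H'(x)\le C(1+x^2)/K$.

With $D\psi=(\psi/H')'$, we have $\phi^{(i)}\circ H=D^i\psi/H'$ and
$$|D^i\psi(x)|\le C\Big(\frac{1+x^2}{K}\Big)^{i}e^{-|x|}\sum_{j\le i}|q^{(j)}(x)| .$$
By (B.1), the functions $\phi,\dots,\phi^{(\rho-1)}$ vanish at both ends of $(0,K)$. The Euler–Maclaurin formula for the midpoint rule therefore has no boundary terms, and
$$|\mathcal E_0(Q)|\le C\int_0^K|\phi^{(\rho)}|=C\int|D^\rho\psi|\le CK^{-\rho}\sum_{j\in\mathbb Z}(1+j^2)^\rho e^{-(1-1/s)|j|}.$$
The series converges, which proves (i).

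**Step 2: infinite order.** Extended by zero, $\phi$ is continuous and of bounded variation. Poisson summation gives
$$\mathcal E_0(Q)=2\operatorname{Re}\sum_{j\ge1}(-1)^j\int\psi(x)e^{2\pi ijH(x)}\,dx .$$
Fix $d$ with $\sqrt{1-\varepsilon}<d/\pi<1$. By Lemma B.1(b), $\psi$ is analytic on $|\operatorname{Im}z|\le d$ and $|\psi(x+iy)|\le Ce^{-\gamma|x|}$ there. The function $H$ is also analytic there, and
$$\operatorname{Re}P_4(x+iy)=\tfrac12\{P_{4+y}(x)+P_{4-y}(x)\}>0. \tag{A.1}$$
So $\operatorname{Im}H\ge0$ in the upper half of the strip, and each integral may be moved to the line $\operatorname{Im}z=d$. With $A(x)=2\pi\operatorname{Im}H(x+id)$, summing over $j$ yields
$$|\mathcal E_0(Q)|\le C\int\frac{e^{-\gamma|x|}}{e^{A(x)}-1}\,dx .$$

For $0<b\le8$,
$$P_b*T(x)\ge T(x)-\int\min(|t|,L)P_b(t)\,dt\ge T(x)-C\log(2+L).$$
Integrating $\operatorname{Re}H'(x+iy)$ over $0\le y\le d$ and using (A.1) gives two bounds:
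$$A(x)\ge\frac d\pi(L-\gamma|x|)-C\log(2+L),\qquad A(x)\ge\frac{c}{1+x^2}.$$
Since $e^A-1\ge e^A\min(1,A)/2$,
$$|\mathcal E_0(Q)|\le C(2+L)^Ce^{-dL/\pi}\int(1+x^2)e^{-(1-d/\pi)\gamma|x|}\,dx .$$
The integral is finite, and the choice of $d$ absorbs the power of $L$. This proves (ii). ∎

### A-3 Proof of Theorem 2

**Step 1: sufficiency.** We have $\hat m_g-\bar Y_g=\mathcal E(\widehat Q_g)$. For $r=1$, Lemma 1(i) with $s=2$ bounds this by $C/K$ times the sample standard deviation, which is enough.

Let $r\ge2$. Lemma 1(i) at order one, applied to indicators of intervals $(u,1)$, shows that $\sum_kw_k\delta_{\tau_k}$ converges weakly to the uniform law. Applied to $-\tau^{-b}$ and $(1-\tau)^{-b}$ with $1<s<1/b$, it shows that $\sum_kw_k\{\tau_k(1-\tau_k)\}^{-b}=O(1)$ for each $b\in(0,1)$. Lemma B.2 now gives
$$\hat m_g-\bar Y_g=\mathcal E(Q_g)+o_p(N^{-1/2})$$
uniformly. Under the stated conditions, Lemma 1 makes $\mathcal E(Q_g)=o(N^{-1/2})$. For $r=\infty$ this uses $\pi\sqrt{2\gamma c_p}=1/2$.

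**Step 2: necessity at finite order.** Suppose that each group discloses at most $K$ ranks. Apply Lemma B.3 in group $g$, with nodes $i/(n_g+1)$ at its disclosed ranks $i$. Multiply the resulting functions by a small constant so that the moment bound holds.

Let $e$ be a coordinate vector and put $d=cK^{-\rho}e$. For small $c$ we can choose $\theta_g$ so that group $g$ has mean $X_g'd$. Taking $\theta_g=0$ instead gives mean zero. These are two members of the model, with coefficients $d$ and $0$. Both are log-concave when $r=2$.

Generate both samples from the same uniform variables. The two tables coincide on the event
$$E=\Big\{\max_{g,i}\big|U_{g,(i)}-i/(n_g+1)\big|\le1/(16K)\Big\}.$$
In each group, $\sqrt{n_g}$ times this maximum converges in law to the supremum of the absolute Brownian bridge (Shorack and Wellner, 1986). Hence $\liminf P(E)>0$ if $K=O(\sqrt N)$, and $P(E)\to1$ if $K=o(\sqrt N)$. The perturbations are bounded by $CK^{-\rho}$, so the two microdata estimators differ by $d+O_p(K^{-\rho}N^{-1/2})$.

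If $K_N=O(N^{1/(2\rho)})$ along a subsequence, then $\sqrt N|d|$ is bounded away from zero along it. On $E$, a function of the table cannot be within $o_p(N^{-1/2})$ of both microdata estimators. So $K_N$ is not adequate. If $K_N=o(N^{1/(2\rho)})$, then $\sqrt N|d|\to\infty$ and $P(E)\to1$, which gives (iv).

**Step 3: necessity at infinite order.** Suppose that $K_N\le c(\log N)^2$ along a subsequence, with $c<c_p$. Choose $a<1/p$ so close to $1/p$ that $|a|<1/2$ and $\pi\sqrt{2(1-a)c}<1/2$. Repeat the construction with Lemma B.4 and
$$d=(\log N)^{-3}\exp\{-\pi\sqrt{2(1-a)K_N}\}\,e .$$
By Lemma B.4(a), the required parameters satisfy $|\theta_g|\le C(\log N)^{-3}$. By Lemma B.4(b), the laws of the two tables are within $C/\log N$ in total variation.

Any estimator therefore errs by at least $|d|/2$ in the chosen coordinate, with probability at least $1/2-o(1)$, under one of the two laws. But $\sqrt N|d|\to\infty$, while $\hat\beta^{\rm micro}$ is uniformly $\sqrt N$-consistent. This proves the remaining claims. ∎

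### A-4 Proof of Proposition 1

Center group $g$ so that $m_g=0$, and put $s=\min(p,4)/2>1$. The functions $(\widehat Q_g)_+^2$ and $-(\widehat Q_g)_-^2$ are nondecreasing and have $L^s$ norms that are $O_p(1)$. By Lemma 1(i), $\sum_kw_k\widehat Q_g(\tau_k)^2$ differs from the sample second moment by $O_p(1/K)$. So $\hat\sigma_g^2$ is uniformly consistent. Since $p>2$, Lyapunov's theorem applies to $\hat\beta^{\rm micro}$ along every sequence in the stated part of the model. Theorem 2(iii) and Slutsky's theorem complete the proof. ∎

### A-5 Proof of Proposition 2

A group with $n\le K_N$ discloses all its observations. For a larger group, fix an integer $J$. Cut the logit interval $[-J,J]$ at the integers and at the points $\tan(i/J)$, $|i|<\pi J/2$. This gives $O(J)$ cells. A cell $I$ containing $x$ has length $|I|\le\min\{1,C(1+x^2)/J\}$.

Let $\mathcal V$ be spanned by the constants, the function $e^{|x|/p}1\{|x|>J\}$, and the polynomials on each cell of degree at most $\rho-1$. If $r=\infty$, use degree $J$ instead. Regard these as functions of $\tau=\Lambda(x)$. Fix $b$ as in Lemma B.2.

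The integral of an integrable map into $\mathbb R^D$ is a convex combination of at most $D+1$ of its values, by Carathéodory's theorem. Moreover $\int_0^1E\,S(U_{(\lceil n\tau\rceil)})\,d\tau=\mu(S)$. So there are levels and positive weights with the following two properties:

- $\sum_kw_kE\,S(U_{(\lceil n\tau_k\rceil)})=\mu(S)$ for all $S\in\mathcal V$.
- The rule integrates $\{\tau(1-\tau)\}^{-b}$ and the indicator of each cell exactly.

The number of levels is $O(J)$ for finite $r$ and $O(J^2)$ for $r=\infty$.

If $|Q-S|\le S^*$ with $S,S^*\in\mathcal V$, positivity of the weights gives $|E\hat m-\mu(Q)|\le2\mu(S^*)$. Center $Q$, and take $S$ to be a Taylor polynomial of $q$ on each cell and zero in the tails. For finite $r$, Lemma B.1(a) lets us assume (B.1) up to a constant factor, and the bias is at most
$$C\sum_I|I|^{\rho}\,\sup_I\ell\int_I|q^{(\rho)}|+Ce^{-\gamma J}\le CJ^{-\rho}.$$
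For $r=\infty$, Lemma B.1(b) and Cauchy's estimates on discs of radius 2 bound the bias by $C4^{-J}+Ce^{-\gamma J}$. Take $J$ proportional to $K_N$ in the first case and $J=\lceil2\log N\rceil$ in the second. The bias is then $o(N^{-1/2})$ in every group.

Since $J\to\infty$ and $n_g>K_N\to\infty$, Lemma B.2 gives $\operatorname{Var}(\hat m_g-\bar Y_g)=o(1/n_g)$ uniformly. By independence, $\hat\beta-\hat\beta^{\rm micro}$ has mean $o(N^{-1/2})$ and variance $o(1/N)$. ∎

### A-6 Proof of Theorem 3

If $Q_1$ and $Q_2$ agree on the design, then $|\mu(Q_1)-\mu(Q_2)|\le|\mathcal E(Q_1)|+|\mathcal E(Q_2)|$. Lemma 1 gives the upper bounds, with $\varepsilon$ arbitrarily small for $r=\infty$. Lemmas B.3 and B.4(a), with nodes $\mathcal T$ and $a$ arbitrarily close to $1/p$, give the lower bounds.

For the even grid, let $x_k=\operatorname{logit}\tau_k$ and let $B$ be as in Lemma B.4. We have
$$\sum_ke^{x_k/2}=\sum_k\sqrt{k/(K+1-k)}\le2K .$$
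Since $\tanh(t/4)\ge1-2e^{-t/2}$, it follows that $B(x)\ge1-4Ke^{-x/2}\ge1/2$ for $x\ge2\log(8K)$. By (B.3), the width is at least $cK^{-2(1-a)}$. ∎

### A-7 Proof of Theorem 4

**(i)** For $0<t<1$ and $\lambda=t/(1-t)$, the integrand in (3) equals $k_\lambda'(u)/\{t(1-t)\}$. Boundedness of $Q$ rules out mass at $t=0$ and $t=1$. Integrate (3), then place mass $Q(0+)$ at $\lambda=0$ and mass $1-Q(1-)$ at $\lambda=\infty$. This shows that the members of $\mathcal L_\infty$ with values in $[0,1]$ are exactly the mixtures $\int k_\lambda\,\nu(d\lambda)$ over probability measures $\nu$.

The feasible measures form a convex and weakly compact set, and $\kappa$ is continuous. This gives the interval. The group distributions can be chosen separately, which gives $\mathcal B$.

**(ii)** By the Hahn–Banach and Riesz theorems, the minimum in (4) equals the maximum of $\int\kappa\,d\sigma$ over signed measures of total variation at most one that annihilate the constants and each function $\lambda\mapsto k_\lambda(\tau_j)$. These are exactly the measures $(\nu_1-\nu_2)/2$, where $\nu_1,\nu_2$ are probability measures that produce the same disclosed quantiles.

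**(iii)** We use the classical argument for Markov functions (Braess, 1986, Chapter V). Chebyshev's theorem applies after a Möbius map of $[0,\infty]$ onto $[0,1]$. It says that $R_K$ exists and is unique. It also says that if $R_K=P/S$ in lowest terms has degree $k$, then the error alternates at no fewer than $K+k+2$ points.

So $S\kappa-P$ has distinct zeros $\lambda_1,\dots,\lambda_{K+k+1}$ in $(0,\infty)$. Substituting $z=u/(1-u)$ gives
$$\kappa(\lambda)=\int_0^\infty\frac{z}{z+\lambda}\,\frac{dz}{(1+z)^2}.$$
Let $A$ be a polynomial of degree less than $K$, and take the divided difference of $A(S\kappa-P)$ at these zeros. All polynomial terms have degree less than $K+k$ and vanish, leaving
$$\int_0^\infty A(-z)S(-z)\,\frac{z\,dz}{(1+z)^2\prod_i(z+\lambda_i)}=0 .$$
Hence $S(-z)$ changes sign at least $K$ times on $(0,\infty)$. So $k=K$, the poles are simple and negative, and partial fractions give
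$$R_K(\lambda)=w_0+\sum_jw_j\frac{z_j}{z_j+\lambda}=w_0+\sum_jw_jk_\lambda(\tau_j).$$

Every approximant in (4) is rational of degree at most $K$, so this design is optimal. Any optimal design must reproduce $R_K$, and its poles determine the levels. ∎

### A-8 Proof of Proposition 3

Fix $u$. By (L2), there is an affine function $S\ge(Q')^{-1/2}$ with equality at $u$. Integrating $Q'\ge S^{-2}$ shows that $S(0),S(1)>0$ and that
$$Q(u)\ge\frac{u}{S(0)S(u)},\qquad 1-Q(u)\ge\frac{1-u}{S(u)S(1)}.$$
Adding the reciprocals gives
$$\frac1{Q(u)\{1-Q(u)\}}\le\frac{S(u)^2}{u(1-u)}=\frac1{Q'(u)\,u(1-u)}.$$
Thus $\operatorname{logit}Q(u)$ is 1-Lipschitz as a function of $\operatorname{logit}u$.

Represent $\widehat Q_g(\tau_j)$ as $Q_g(U_{g,(\lceil n_g\tau_j\rceil)})$. With probability at least $1-\alpha$, all population quantiles then satisfy the inequalities defining $\widehat{\mathcal C}$. On that event $\mathcal B\subseteq\widehat{\mathcal C}$.

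Since $c_\alpha=O(1)$, any two feasible quantile functions differ by $O(N^{-1/2})$ on the design. Applying the minimizing weights in (4) to both gives the bound on the length. ∎

## Supplemental Material B: Technical Lemmas

**Lemma B.1 (Growth bounds).** *Let $s\in(1,\infty]$, $Q\in\mathcal L_r$ and $\|Q\|_s\le1$.*

*(a) If $r<\infty$, then $Q$ is the pointwise limit of smooth members of $\mathcal L_r$ that satisfy, on the logit scale,*
$$\max_{i<\rho}|q^{(i)}(x)|+\int_{x-1}^{x+1}|q^{(\rho)}|\le Ce^{|x|/s}. \tag{B.1}$$

*(b) If $r=\infty$, then $q$ is analytic on $|\operatorname{Im}z|<\pi$, and $|q(x+iy)|\le C_de^{|x|/s}$ for $|y|\le d<\pi$.*

*Proof.* Monotonicity gives $|Q(u)|\le\min(u,1-u)^{-1/s}$. Hence $|q(x)|\le2e^{|x|/s}$.

(a) A shift on the logit scale is an increasing Möbius map of $(0,1)$, which is operator monotone. So shifts preserve $\mathcal L_r$, and so does convolution of $q$ with a smooth probability density supported in $(0,\eta)$, $\eta\le1$. By left continuity, these convolutions converge to $q$ everywhere as $\eta\to0$. They obey the same growth bound up to a constant.

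For such a smooth $q$, put $F(u)=q(x+\operatorname{logit}u)$. By (L1), $F^{(\rho)}\ge0$. Also $|F|\le Ce^{|x|/s}$ on $[0.1,0.9]$. Let $\chi\ge0$ be a smooth function supported in this interval and equal to one on $[0.2,0.8]$. Then
$$\int_{0.2}^{0.8}F^{(\rho)}\le\int\chi F^{(\rho)}=-\int\chi^{(\rho)}F\le Ce^{|x|/s}.$$
Write $F$ on $[0.2,0.8]$ as its Taylor polynomial of degree $\rho-1$ plus the integral remainder. The remainder and its derivatives of order below $\rho$ are $O(e^{|x|/s})$. The polynomial is therefore of that order too, and so are its derivatives, by equivalence of norms. The chain rule gives (B.1).

(b) By (3), $q'(z)=\int e^z\{(1-t)e^z+t\}^{-2}\nu(dt)$. On the real line each integrand has logarithmic derivative in $[-1,1]$, so $|q''|\le q'$. Therefore
$$q'(x)\le C\{q(x+1)-q(x)\}\le Ce^{|x|/s}.$$
Finally, $|(1-t)e^{x+iy}+t|\ge\{(1-t)e^x+t\}\cos(y/2)$. This gives $|q'(x+iy)|\le q'(x)/\cos^2(y/2)$, and integration in $y$ proves the claim. ∎

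**Lemma B.2 (Sampling error).** *Let $a=1/\min(p,4)$ and $b\in(1/2+a,1)$. Consider a sequence of sample sizes $n\to\infty$ and of rules with positive weights summing to one. Suppose that $\sum_kw_k\delta_{\tau_k}$ converges weakly to the uniform law and that $\sum_kw_k\{\tau_k(1-\tau_k)\}^{-b}=O(1)$. Then*
$$n\,E\{\mathcal E(\widehat Q)-\mathcal E(Q)\}^2\to0,$$
*uniformly over $Q\in\mathcal L_2$ with $\|Q-\mu(Q)\|_p\le M$.*

*Proof.* Write $\widehat Q=Q\circ U_n$, where $U_n(\tau)=U_{(\lceil n\tau\rceil)}$. Put $Z_n=\sqrt n(\widehat Q-Q)$. We must show that $\mathcal E(Z_n)\to0$ in $L^2$.

**Step 1: a moment bound.** Lemma B.1(a) gives $Q'(u)\le C\{u^{-1-a}+(1-u)^{-1-a}\}$. Hence
$$|Q(v)-Q(\tau)|\le C\big\{|v^{-a}-\tau^{-a}|+|(1-v)^{-a}-(1-\tau)^{-a}|\big\}.$$
Fix $t\in(2,1/a)$. The beta moment formula gives $EU_{(j)}^{-c}\le C_c(n/j)^c$ for $0<c<1$.

For $\tau\ge1/n$, each fixed $L^s$ norm of $U_n(\tau)-\tau$, $s<\infty$, is $O(\sqrt{\tau/n})$. Use $|v^{-a}-\tau^{-a}|\le|v-\tau|/(\tau v^a)$ and Hölder's inequality. They bound the $L^t$ norm of $U_n(\tau)^{-a}-\tau^{-a}$ by $Cn^{-1/2}\tau^{-1/2-a}$. For $\tau<1/n$, that norm is at most $Cn^a+\tau^{-a}$, which obeys the same bound. The upper tail is symmetric, so
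$$\big(E|Z_n(\tau)|^t\big)^{1/t}\le C\{\tau(1-\tau)\}^{-1/2-a}. \tag{B.2}$$

By (B.2) and Minkowski's inequality, $\mathcal E(Z_n)$ is bounded in $L^t$. It therefore suffices to prove convergence in probability. The same argument shows that levels outside $[\eta,1-\eta]$ contribute $O(\eta^{b-1/2-a})$ in $L^t$.

**Step 2: the interior.** By Lemma B.1(a), $Q'$ is uniformly bounded and Lipschitz on $[\eta/2,1-\eta/2]$. So, uniformly on $[\eta,1-\eta]$,
$$Z_n(\tau)=Q'(\tau)\sqrt n\{U_n(\tau)-\tau\}+o_p(1).$$
The uniform quantile process is bounded in probability and asymptotically equicontinuous (Shorack and Wellner, 1986). Thus, for any $\zeta>0$ and large $n$, with probability at least $1-\zeta$ the function $Z_n$ is within $\zeta$ of a step function with a fixed partition and a fixed bound. Weak convergence sends $\mathcal E$ to zero uniformly on such step functions. Letting $\zeta\to0$ and then $\eta\to0$ completes the proof. ∎

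**Lemma B.3 (Perturbations at finite order).** *Let $r<\infty$ and take at most $K$ nodes in $(0,1)$. There are uniformly bounded functions $Q_\theta=Q_0+\theta\delta\in\mathcal L_r$, $|\theta|\le\theta_0(r)$, such that*
$$\mu(Q_\theta)=c\,\theta K^{-\rho},\qquad \|\delta\|_\infty\le CK^{-\rho},$$
*and $\delta$ vanishes within distance $1/(16K)$ of every node. For $r=2$ the corresponding distributions are log-concave.*

*Proof.* Let $Q_0(u)=\log\{(1+u)/(2-u)\}$, which has mean zero. For $j\ge1$,
$$Q_0^{(j)}(u)/j!=\int_{t\notin[-1,2]}(t-u)^{-j-1}\,dt .$$
The matrix in (L1) is thus the Gram matrix of linearly independent functions. It is uniformly positive definite on $[0,1]$.

Divide $[1/4,3/4]$ into $2K$ equal intervals. Choose $K$ of them, with left ends $a_i$, whose interiors contain no node. Let $\chi\ge0$ be a fixed nonzero smooth function supported in $[1/4,3/4]$, and put
$$\delta(u)=K^{-\rho}\sum_i\chi\big(4K(u-a_i)\big).$$
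Its derivatives up to order $\rho$ are bounded independently of $K$. So (L1) holds for small $|\theta|$. Its size, integral and support are as stated. For $r=2$, the function $1/Q_0'=(1+u)(2-u)/3$ has second derivative $-2/3$, so $1/Q_\theta'$ remains concave for small $|\theta|$. ∎

**Lemma B.4 (Perturbations at infinite order).** *Let $|a|<1/2$ and $a<1/p$. Given nodes $u_1<\dots<u_J$ with $J\le K$ and logits $x_j$, define*
$$h(z)=\cosh^{4a}(z/4),\qquad B(z)=\prod_j\tanh\frac{z-x_j}{4},\qquad q_\theta(z)=\int_0^zh+\theta\,h(z)B(z)^2,$$
*and put $Q_\theta=q_\theta\circ\operatorname{logit}$. For $|\theta|\le\theta_0(a)$ the following hold.*

*(a) $Q_\theta\in\mathcal L_\infty$, $\|Q_\theta\|_p\le C$, and $Q_\theta=Q_0$ at the nodes. Moreover $\mu(Q_\theta)=\theta\Delta$, where*
$$\Delta\ge c\int e^{-(1-a)|x|}B(x)^2\,dx\ge c\,e^{-\pi\sqrt{2(1-a)K}}. \tag{B.3}$$

*(b) Suppose that $u_j=i_j/(n+1)$. The joint laws of the order statistics of ranks $i_1,\dots,i_J$, in samples of size $n$ from $Q_\theta$ and $Q_0$, are within $CK|\theta|$ in total variation.*

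*Proof.* (a) For $z=x+iy$ with $|y|\le\pi$, we have $|B(z)|\le1$, $|\arg\cosh(z/4)|\le\pi/4$, and
$$\cosh^2(x/4)/2\le|\cosh(z/4)|^2\le\cosh^2(x/4).$$
Hence $h(x)/2\le|h(z)|\le2h(x)$ and $\operatorname{Re}h(z)\ge\cos(a\pi)h(x)/2$. For small $|\theta|$ it follows that
$$\operatorname{Im}q_\theta(x+i\pi)\ge\Big\{\frac\pi2\cos(a\pi)-2|\theta|\Big\}h(x)\ge0 .$$
The harmonic function $\operatorname{Im}q_\theta$ vanishes on the real line and is $O(e^{|x|/2})$ in the strip $0\le y\le\pi$. By the Phragmén–Lindelöf principle it is nonnegative in the strip. The logit maps the upper half-plane onto the open strip, so (L3) gives $Q_\theta\in\mathcal L_\infty$.

The moment bound follows from $h(x)\asymp e^{a|x|}$ and $a<1/p$. Since $q_0$ is odd, $\mu(Q_\theta)=\theta\int hB^2\ell$, which gives the first inequality in (B.3).

For the second, use $\int_{\mathbb R}\log|\tanh(x/4)|\,dx=-\pi^2$. Jensen's inequality on $[-R,R]$ gives
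$$\int e^{-(1-a)|x|}B^2\,dx\ge2R\exp\Big\{-\frac{(1-a)R}{2}-\frac{\pi^2K}{R}\Big\}.$$
Take $R=\pi\sqrt{2K/(1-a)}$.

(b) By Cauchy's estimates, the first two derivatives of $h$ and $hB^2$ are $O(h)$ on the real line, uniformly in the nodes. After reducing $\theta_0$, we have $q_\theta'\ge h/2$. The range of $q_\theta$ does not depend on $\theta$: it is $\mathbb R$ if $a\ge0$, and the perturbation vanishes at infinity if $a<0$.

Define
$$v(u)=\frac{\partial_\theta Q_\theta(u)}{Q_\theta'(u)}=u(1-u)\,\frac{h(x)B(x)^2}{q_\theta'(x)},\qquad x=\operatorname{logit}u .$$
Then $v(0)=v(1)=0$ and $|v'|\le C$. Since $B(x)^2\le\sinh^2\{(x-x_j)/2\}$, we also have
$$|v(u)|\le2u(1-u)\sinh^2\frac{x-x_j}{2}=\frac{(u-u_j)^2}{2u_j(1-u_j)}. \tag{B.4}$$

Let $U_j=U_{(i_j)}$, with $U_0=0$, $U_{J+1}=1$, $i_0=0$ and $i_{J+1}=n+1$. Put $D_j=U_{j+1}-U_j$ and $b_j=i_{j+1}-i_j$. The density of $(U_1,\dots,U_J)$ is proportional to $\prod_{j=0}^JD_j^{b_j-1}$. Let $\varphi$ be smooth and compactly supported in the open set of increasing vectors with entries in the common range. Integration by parts gives
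$$\frac{d}{d\theta}E\,\varphi\big(Q_\theta(U_1),\dots,Q_\theta(U_J)\big)=-E[\varphi S],$$
where
$$S=\sum_{j=1}^Jv'(U_j)+\sum_{j=0}^J(b_j-1)\frac{v(U_{j+1})-v(U_j)}{D_j}.$$

Each term of the first sum is bounded by $C$. So is each term of the second sum with $b_j\le2$. If $b_j\ge3$, then
$$E\Big(\frac{b_j-1}{D_j}\Big)^2=\frac{(b_j-1)\,n(n-1)}{b_j-2}\le2n^2 .$$
For $1\le j\le J$, the beta variable $U_j$ has mean $u_j$, variance $u_j(1-u_j)/(n+2)$, and kurtosis at most 9. By (B.4), $E\,v(U_j)^2\le C/n^2$. The Cauchy–Schwarz inequality now bounds each remaining term by $C$ in $L^1$.

Thus $E|S|\le CK$. Integrating in $\theta$ and taking the supremum over $|\varphi|\le1$ proves the claim. ∎
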